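# Multiplier Updates and the Worst-Case Objective Value of the Partial Augmented Lagrangian Method for Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial augmented Lagrangian method of Huang, Yang and Teo has strongly stationary limit points under suitable assumptions. We ask how large the objective value at its limit can be. We consider strongly convex programs with $p$ pairs of complementary variables and bounded condition number, and we measure values from the optimum of the convex relaxation. We construct quadratic programs on which the method converges to a strict local minimizer whose value is at least $p/(\log p)^C$ times the optimal one. Here the subproblems are solved by warm-started gradient projection with small steps, and the parameters satisfy $\beta\gamma>1$, as the recommended ones do. If the penalty parameter is held fixed, the factor can be exponential in $p$. We also prove upper bounds for all warm-started descent solvers, provided that the first subproblem value does not exceed the optimum. They show that the first lower bound is sharp up to logarithmic factors and the second up to the base of the exponential. Without multiplier updates the factor is $O(\sqrt p)$. Thus the multiplier updates themselves make the worst case worse.

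**Key words:** approximation ratio, lower bound, mathematical programs with complementarity constraints, method of multipliers, partial augmented Lagrangian method

## 1. Introduction

We study the mathematical program with complementarity constraints (MPCC)

$$
\min f(z)\quad\text{s.t.}\quad z=(a,b,\xi)\geqslant 0,\qquad a_ib_i=0,\quad i=1,\dots,p, \tag{1}
$$

where $a,b\in R^p$, $\xi\in R^\nu$ and $f$ is smooth and strongly convex. The linear independence constraint qualification (LICQ) for MPCC holds at every feasible point, and deleting the equations leaves a convex program. For the stationarity concepts used below, see [9].

Huang, Yang and Teo [5] proposed to move the equations $a_ib_i=0$ into an augmented Lagrangian and to keep all other constraints. For general MPCCs they proved that feasible limits of second-order points of the subproblems are strongly stationary. They assumed bounded multipliers, LICQ and upper level strict complementarity. Their theorem parallels those of Scholtes [10] for regularization and of Hu and Ralph [4] for penalization. Luo, Sun and Xu [8] treated modified methods without assuming bounded multipliers. Other augmented Lagrangian methods are known to reach C-stationary [6], M-stationary [1] or B-stationary points [3] under LICQ. These theorems concern stationarity. They do not compare the value at the limit with the optimal value.

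The experiments in [5] do make this comparison, since a run counts as a failure there if its value is much too large. By that standard the method did worse than the penalty method of [4], especially on problems with many pairs. This reverses the usual experience in nonlinear programming [2], and the authors left the reason open.

In this paper we show that, in the worst case, the multiplier updates are themselves harmful. The table lists our bounds on the ratio of the value reached to the optimal value, both measured from the optimum of the convex relaxation. The condition number is a fixed, sufficiently large constant.

| Method | Upper bound | Lower bound |
|---|---|---|
| Linear penalty [4] | $O(1)$ | |
| Method of [5] without multiplier updates | $O(\sqrt p)$ | |
| Method of [5] | $O(p\log^2p)$ | $p/(\log p)^C$, if $\beta\gamma>1$ |
| Multiplier updates with a fixed penalty parameter | $2^{O(p)}$ | $\Omega((5/4)^p)$ |

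The upper bounds hold for all descent runs (Definition 2.1). The lower bounds are the main results, and they hold for the descent runs produced by gradient projection with small steps. Some restriction on the solver is necessary, since global solution of the subproblems never gives a value above the optimum.

In our examples the multipliers are bounded, and the limit is a strict local minimizer without degenerate pairs. Hence no strengthening of the stationarity conclusion of [5] would exclude it.

DEFINITION 1.1. Let $\kappa\geqslant1$. We write $f\in\mathcal F_\kappa$ if $f$ is twice continuously differentiable, $\mu I\preceq\nabla^2f\preceq\kappa\mu I$ for some $\mu>0$, and $\min_{z\geqslant0}f(z)=0$. We denote the point attaining this minimum by $z^\circ$, and the optimal value of (1) by $f^*$.

We assume throughout that $f^*>0$, since otherwise $z^\circ$ solves (1). We write $w^+$ for the componentwise positive part of $w$, and we put

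$$
\pi_i(z)=a_ib_i,\qquad c(z)=\sum_{i=1}^p\pi_i(z).
$$

## 2. The Partial Augmented Lagrangian Method and Related Methods

The subproblem of [5] is

$$
\min_{z\geqslant0}\ L(z,y,r)=f(z)+y^T\pi(z)+\frac r2\|\pi(z)\|^2 .
$$

Fix $\beta>1$, $0<\gamma<1$, $r_1>0$, $y^1=0$ and $z^0\geqslant0$. Iteration $k\geqslant 1$ computes a Karush–Kuhn–Tucker (KKT) point $z^k$ of $L_k=L(\cdot,y^k,r_k)$ on the nonnegative orthant. Write $\pi^k=\pi(z^k)$ and $c_k=c(z^k)$. We compare four methods, each run without a stopping test.

**HYT** (the algorithm of [5]). If $c_k\leqslant\gamma c_{k-1}$, set $y^{k+1}=y^k+r_k\pi^k$ and $r_{k+1}=r_k$. Otherwise set $y^{k+1}=y^k$ and $r_{k+1}=\beta r_k$. The values used in [5] are $\beta=10$, $\gamma=1/4$ and $r_1=1$.

**MULT.** Always set $y^{k+1}=y^k+r_k\pi^k$ and $r_{k+1}=r_k$.

**PEN.** Always set $y^{k+1}=0$ and $r_{k+1}=\beta r_k$.

**HR** (the method of [4], as tested in [5]). Use $L_k=f+r_kc$ instead, and set $r_{k+1}=\beta r_k$.

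DEFINITION 2.1. Put $\Phi_k=L_k(z^k)$. A run is a *descent run* if $\Phi_1\leqslant f^*$ and $\Phi_k\leqslant L_k(z^{k-1})$ for all $k\geqslant2$.

The condition on $\Phi_1$ holds if the first subproblem is solved globally. It also holds if $r_1$ is small and that subproblem is solved by descent from $z^\circ$.

DEFINITION 2.2. A run is a *gradient run* if $z^0=z^\circ$ and each $z^k$ is a limit point of the iteration

$$
z\leftarrow\big(z-\tau\nabla L_k(z)\big)^+ \tag{2}
$$

started at $z^{k-1}$, with a constant step $\tau=\tau_k>0$.

Suppose that (2) stays in a compact convex set on which $\nabla L_k$ has Lipschitz constant $\Lambda_k$, and that $\tau\leqslant1/\Lambda_k$. Then a step of length $s$ lowers $L_k$ by at least $s^2/(2\tau)$. Every limit point is therefore a KKT point with value at most $L_k(z^{k-1})$.

Let $t^k=y^k+r_k\pi^k$, or $t^k=(r_k,\dots,r_k)$ in the case of HR. Then $t^k\geqslant0$, the point $z^k$ is a KKT point of $f+(t^k)^T\pi$ on the orthant, and

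$$
f(z^k)\leqslant\Phi_k\leqslant f(z^k)+(t^k)^T\pi^k. \tag{3}
$$

PROPOSITION 2.1. *Let $f\in\mathcal F_\kappa$. For each of the four methods:*

(i) $\sum_i(t_i^k)^2\pi_i^k\leqslant\kappa\mu f(z^k)$;

(ii) *if $\max_it_i^k\leqslant\mu$, then $\Phi_k\leqslant f^*$.*

*Proof.* Let $g=(-\nabla f(z^k))^+$. Since $z^k+g/(\kappa\mu)\geqslant0$, we have

$$
0\leqslant f\big(z^k+g/(\kappa\mu)\big)\leqslant f(z^k)-\|g\|^2/(2\kappa\mu).
$$

If $\pi_i^k>0$, the two components of $g$ that belong to pair $i$ are $t_i^kb_i^k$ and $t_i^ka_i^k$. The sum of their squares is at least $2(t_i^k)^2\pi_i^k$. This proves (i).

In (ii) the function $f+(t^k)^T\pi$ is convex, so $z^k$ minimizes it on the orthant. It equals $f$ on the feasible set of (1), and (3) gives the claim. □

## 3. Lower Bounds

Both examples are built on a chain of levels with geometrically growing weights, a device familiar from the Klee–Minty examples [7]. A violated level barely moves until its multiplier reaches a threshold. It then jumps to a feasible position, and the jump makes the next level violated. The accumulated multiplier is larger than is needed to hold the new position, and it never decreases because $\pi\geqslant0$. The surplus lets the level resist the next one, although that one is heavier.

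For HYT we add groups of *decoy* pairs. They have little effect on the chain, but they decide the outcome of the test $c_k\leqslant\gamma c_{k-1}$.

Let $\lambda=5/4$, and let $\varepsilon>0$ be a sufficiently small absolute constant. In this section the constants in $O(\cdot)$ are absolute, and $o(\varepsilon)$ abbreviates $O(\varepsilon^{3/2})$.

**The chain.** Level $j=1,\dots,M$ has weight $E_j=E_0\lambda^j$, where $E_0>0$. It consists of one variable $\xi_j$ and $n_j$ pairs. We use scaled variables defined by

$$
\xi_j=\sqrt{E_j/\varepsilon}\;x_j,\qquad (a_i,b_i)=s_j(u,v),\qquad s_j^2=E_j/n_j .
$$

Put $x_0=1$ and $B_j=x_{j-1}+\frac34x_j$. Each pair of level $j$ contributes to $f$ the term

$$
s_j^2\Big[\varepsilon x_j+\tfrac12\varepsilon^2x_j^2+\tfrac12(u-1+x_j)^2+\tfrac12(v-B_j)^2\Big].
$$

Let $u_j$ be the mean of $u$ over level $j$, and put $u_0=0$.

**The decoys.** There are $K\geqslant0$ groups, attached to indices $0=j_1<\dots<j_K<M$. Group $l$ has $N_l$ pairs, a weight $D_l$ and a parameter $\delta_l\in(0,1]$, with

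$$
D_l\delta_l^2\leqslant\varepsilon^2E_{j_l}. \tag{4}
$$

Its pairs are written $(a_i,b_i)=S_l(U,V)$, where $S_l^2=D_l/N_l$. Each of them contributes

$$
\begin{aligned}
&S_1^2\big[\tfrac12(U-1)^2+\tfrac12(V-\delta_1)^2\big]&&\text{if } l=1,\\
&S_l^2\big[\tfrac12(U-1)^2+\tfrac12\big(V-2\delta_l(1-u_{j_l})\big)^2+\delta_lV\big]&&\text{if } l\geqslant2 .
\end{aligned}
$$

Let $f$ be the sum of all these terms. It is quadratic and nonnegative on the orthant. It vanishes at the point $z^\circ$ with $x=0$, all $u$ and $U$ equal to $1$, $v=1$ on level 1, $V=\delta_1$ on group 1, and all other $v$ and $V$ equal to $0$.

In the original variables, the Hessian of $f$ is the quadratic form

$$
\varepsilon^3\|\xi\|^2+\|(a,b)+Jz\|^2
$$

for some matrix $J$. The blocks of $J$ that couple a level to $\xi_j$ or $\xi_{j-1}$ have norm at most $\sqrt{\lambda\varepsilon}$. By (4), the block that couples group $l$ to level $j_l$ has norm at most $2\varepsilon$. Each block row and block column has at most three nonzero blocks, so $\|J\|=O(\sqrt\varepsilon)$. The eigenvalues of the Hessian thus lie in $[\varepsilon^3/2,2]$, and

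$$
f\in\mathcal F_{\kappa_0},\qquad \kappa_0=4/\varepsilon^3 .
$$

Setting $b=0$ in $z^\circ$ gives a feasible point of value at most $E_1$. At any feasible point, each bracket of level 1 is at least $1/2$ if $v=0$, and at least $\varepsilon x_1+\frac12(1-x_1)^2\geqslant\varepsilon/2$ if $u=0$. Hence

$$
\varepsilon E_1/2\leqslant f^*\leqslant E_1. \tag{5}
$$

In a gradient run, all pairs of one level or group have the same values and multipliers. We consider only such symmetric points. We denote the common values by $u_j,v_j,y_j$ on level $j$ and by $U_l,V_l,Y_l$ on group $l$. Put

$$
\rho_j=rs_j^2,\qquad R_l=rS_l^2,\qquad t_j=y_j+\rho_ju_jv_j,
$$

$$
d_j=u_j-1+x_j,\qquad e_j=v_j-B_j,\qquad e_{M+1}=0 .
$$

In the scaled variables, (2) becomes

$$
u_j\leftarrow(u_j-\tau g_j^u)^+,\qquad v_j\leftarrow(v_j-\tau g_j^v)^+,\qquad x_j\leftarrow(x_j-\tau\varepsilon g_j^x)^+,
$$

$$
U_l\leftarrow(U_l-\tau g_l^U)^+,\qquad V_l\leftarrow(V_l-\tau g_l^V)^+,
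$$

where

$$
g_j^u=d_j+t_jv_j+O(\varepsilon^2),\qquad g_j^v=e_j+t_ju_j,\qquad g_j^x=\varepsilon+\varepsilon^2x_j+d_j-\tfrac34e_j-\lambda e_{j+1}, \tag{6}
$$

$$
g_l^U=U_l-1+(Y_l+R_lU_lV_l)V_l,\qquad g_l^V=V_l-\delta_l(1-2u_{j_l})+(Y_l+R_lU_lV_l)U_l. \tag{7}
$$

The error term in (6) is present only if $j=j_l$ for some $l\geqslant 2$. It equals $2\delta_l(D_l/E_j)(V_l-2\delta_l(1-u_j))$. By (4), its absolute value is at most $6\varepsilon^2$ when $0\leqslant V_l\leqslant\delta_l$ and $0\leqslant u_j\leqslant2$, which will always be the case.

DEFINITION 3.1. Let $1\leqslant q\leqslant M+1$. A multiplier vector $y\geqslant0$ is *of stage $q$* if

$$
3.9\varepsilon\leqslant y_j\leqslant4.2\varepsilon\ \ (j<q),\qquad y_q\leqslant4.2\varepsilon,\qquad y_{q+1}\leqslant\tfrac1{20}(y_q-3.9\varepsilon)^+,\qquad y_j=0\ \ (j>q+1).
$$

For such $y$, put

$$
\hat u_j=(1-x_j-y_jB_j)^+,\qquad \hat v_j=\big(B_j-y_j(1-x_j)\big)^+ .
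$$

Let $\Omega_q(y)$ be the compact set of symmetric points $z\geqslant0$ that satisfy:

(a) $x_j\leqslant1$, $|u_j-\hat u_j|\leqslant\varepsilon^{3/2}$, $|v_j-\hat v_j|\leqslant\varepsilon^{3/2}$, $U_l\leqslant1$ and $V_l\leqslant\delta_l$ for all $j$ and $l$;

(b) $u_j=0$ and $x_j\geqslant1-6.5\varepsilon$ for $j<q$;

(c) $x_j=0$ for $j>q$, and $v_j=0$ for $j>q+1$;

(d) $x_q=0$ and $v_{q+1}=0$ if $y_q<3.9\varepsilon$.

Here and below, conditions on levels beyond $M$ are void.

LEMMA 3.1. *Let $y$ be of stage $q$. Suppose that $\rho_j\leqslant\varepsilon^2$ for $j\geqslant q$ and that $\rho_{q+1}\leqslant2\rho_q$.*

(i) *For $0<\tau\leqslant1$, the step (2) maps $\Omega_q(y)$ into itself.*

*Let $z\in\Omega_q(y)$ be a KKT point of the subproblem, and let $y'$ be either $y$ or $y+r\pi(z)$.*

(ii) *If $q\leqslant M$ and $u_q>0$, then $y'$ is of stage $q$ and $z\in\Omega_q(y')$. Moreover, $u_qv_q\geqslant0.9$, and $u_j\geqslant1/2$ for $j\geqslant q$.*

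(iii) *If $q\leqslant M$ and $u_q=0$, then $y'$ is of stage $q+1$ and $z\in\Omega_{q+1}(y')$. Moreover, $u_j\geqslant1/2$ for $j>q$.*

(iv) *If $q=M+1$, then $y'$ is of stage $q$ and $z\in\Omega_q(y')$.*

*Proof.* On $\Omega_q(y)$ we have

$$
u_j=1-x_j+O(\varepsilon),\qquad v_j=B_j+O(\varepsilon),\qquad t_j=y_j+O(\varepsilon^2). \tag{8}
$$

The last relation holds for $j<q$ because $u_j=0$, and for $j\geqslant q$ because $\rho_j\leqslant\varepsilon^2$. Substituting (8) into (6) gives

$$
u_j-g_j^u=1-x_j-y_jB_j+O(\varepsilon^2),\qquad v_j-g_j^v=B_j-y_j(1-x_j)+O(\varepsilon^2). \tag{9}
$$

Condition (a) also gives

$$
d_j=-\min\{y_jB_j,\,1-x_j\}+o(\varepsilon),\qquad e_j=-\min\{y_j(1-x_j),\,B_j\}+o(\varepsilon). \tag{10}
$$

For $j\leqslant q$ we have $B_j\geqslant1-6.5\varepsilon$, so $e_j=-y_j(1-x_j)+o(\varepsilon)$. Note also that $y_{q+1}\leqslant0.015\varepsilon$.

(i) By (10), $g_j^x=O(\varepsilon)$. One step therefore changes $x_j$, $\hat u_j$ and $\hat v_j$ by $O(\tau\varepsilon^2)$.

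Every real $w$ satisfies $w^+=((1-\tau)w^++\tau w)^+$. The new value of $u_j$ is $((1-\tau)u_j+\tau(u_j-g_j^u))^+$. Taking $w=1-x_j-y_jB_j$ and using (9), we see that after the step

$$
|u_j-\hat u_j|\leqslant(1-\tau)\varepsilon^{3/2}+O(\tau\varepsilon^2)\leqslant\varepsilon^{3/2}.
$$

The same argument applies to $v_j$.

If $x_j\geqslant1-\varepsilon/2$, then $g_j^x\geqslant\varepsilon/2-o(\varepsilon)>0$. Otherwise the step is too short to reach $1$. The bounds on $U_l$ and $V_l$ are preserved by (7), since $\tau\leqslant1$. Thus (a) is preserved.

For $j<q$ we have $d_j=x_j-1$, $e_j=o(\varepsilon)$ and $v_j=7/4+O(\varepsilon)$. Hence

$$
g_j^u\geqslant-6.5\varepsilon+\tfrac74(3.9\varepsilon)-O(\varepsilon^2)>0,
$$

$$
g_j^x\leqslant\varepsilon+x_j-1+\tfrac54(4.2\varepsilon)+o(\varepsilon)=x_j-1+6.25\varepsilon+o(\varepsilon).
$$

So $u_j$ stays zero, and $x_j$ increases if $x_j\leqslant1-6.4\varepsilon$. If $x_j>1-6.4\varepsilon$, the step is too short to violate (b).

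For $j>q$ we have $g_j^x\geqslant\varepsilon-0.015\varepsilon-o(\varepsilon)>0$. For $j>q+1$ we have $v_j=B_j=0$, so $g_j^v\geqslant0$. Thus (c) is preserved.

If $y_q<3.9\varepsilon$, then $x_q=0$ and

$$
g_q^x\geqslant\varepsilon-y_q+\tfrac34y_q-o(\varepsilon)>0 .
$$

Also $v_{q+1}=B_{q+1}=0$, so $g^v_{q+1}\geqslant0$. Thus (d) is preserved, and (i) is proved.

At a KKT point, $u_j=(u_j-g_j^u)^+$ and $v_j=(v_j-g_j^v)^+$. By (9), $u_j-\hat u_j$ and $v_j-\hat v_j$ are $O(\varepsilon^2)$. By (8), $y_j'-y_j=O(\varepsilon^2)$. Hence $z$ satisfies (a) for $y'$ as well. Furthermore, $y_j'=y_j$ unless $j\in\{q,q+1\}$, and $u_j=1+O(\varepsilon)$ for $j>q$. In particular, (iv) holds.

(ii) Here $g_q^u=0$, so $d_q=-y_q(1+\frac34x_q)+O(\varepsilon^2)$. The KKT inequality $g_q^x\geqslant0$ gives

$$
\tfrac14y_q(1+6x_q)\leqslant\varepsilon+\tfrac54(0.015\varepsilon)+o(\varepsilon)\leqslant1.02\varepsilon .
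$$

Thus $y_q\leqslant4.08\varepsilon$ and $y_q'\leqslant4.2\varepsilon$. We also have $x_q\leqslant0.01$. This follows from the last display if $y_q\geqslant3.9\varepsilon$, and from (d) otherwise. By (8),

$$
u_q\geqslant1/2,\qquad u_qv_q\geqslant0.9,\qquad u_{q+1}v_{q+1}\leqslant0.02 .
$$

If $y_q<3.9\varepsilon$, then $y'_{q+1}=0$ by (d). Otherwise an update raises $y_q$ by at least $0.9\rho_q$, and raises $y_{q+1}$ by at most $0.04\rho_q<0.9\rho_q/20$. In both cases $y'$ is of stage $q$. Conditions (b)–(d) persist because $y'_q\geqslant y_q$.

(iii) By (8), $x_q=1-O(\varepsilon)$. Hence $y_q\geqslant3.9\varepsilon$ by (d), and $e_q=o(\varepsilon)$. The inequality $g_q^x\geqslant0$ now gives $x_q\geqslant1-2\varepsilon$. Also $y_q'=y_q$ and $y'_{q+1}\leqslant0.015\varepsilon+O(\varepsilon^2)$. So $y'$ is of stage $q+1$, and (b) holds for that stage. Conditions (c) and (d) for stage $q+1$ follow from (c) for stage $q$. □

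We call the steps *small* if $\tau_k\leqslant\min\{1,1/\Lambda_k\}$, where $\Lambda_k$ is a Lipschitz constant of $\nabla L_k$ on the box in which all scaled variables lie in $[0,2]$. This box contains every set $\Omega_q(y)$.

The vector $y^1=0$ is of stage 1, and $z^\circ\in\Omega_1(0)$. Thus, as long as the assumptions on the $\rho_j$ hold, Lemma 3.1 applies inductively to every gradient run with small steps. The run passes from stage $q$ to stage $q+1$ at the first iterate with $u_q=0$. At every iterate with $u_M=0$ we have $x_M\geqslant1/2$, so (5) gives

$$
f(z^k)\geqslant\tfrac12\varepsilon E_M\geqslant\tfrac12\varepsilon\lambda^{M-1}f^*. \tag{11}
$$

THEOREM 3.1. *For every $p\geqslant1$ and $r_1>0$ there is a quadratic $f\in\mathcal F_{\kappa_0}$ in $3p$ variables with the following property. Every gradient run of MULT with small steps is a descent run, and after finitely many iterations it stays at a strict local minimizer $\bar z$ of (1) with*

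$$
f(\bar z)\geqslant\tfrac12\varepsilon\,(5/4)^{p-1}f^* .
$$

*Proof.* Take $M=p$, $n_j=1$, $K=0$ and $E_j=\varepsilon^2\lambda^{j-M}/r_1$. Then $\rho_j\leqslant\varepsilon^2$ and $\rho_{j+1}=\lambda\rho_j$, so Lemma 3.1 applies at every iteration. By (5),

$$
L_1(z^\circ)=E_1\rho_1/2\leqslant f^*,
$$

so the run is a descent run.

In stage $q$, each iterate with $u_q>0$ raises $y_q$ by at least $0.9\rho_q$, while $y_q$ never exceeds $4.2\varepsilon$. Each stage therefore ends, and the run reaches a point $\bar z$ with all $u_j=0$. This point is feasible, so the multipliers and the iterates no longer change. The estimate is (11).

Exactly one member of each pair is positive at $\bar z$. Near $\bar z$, the feasible set is thus a face of the orthant, and $L=f$ on this face. Since $\bar z$ is a KKT point of $L$ and $f$ is strongly convex, $\bar z$ is a strict local minimizer. □

To treat HYT we need to know how the decoys respond to the two kinds of update.

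LEMMA 3.2. *Let $z\in\Omega_q(y)$ be a KKT point of the subproblem. Fix a group $l$ and omit its index. Suppose that $0\leqslant Y<\delta$ and $(1+R)\delta\leqslant1/2$. If $u_{j_l}\geqslant1/2$, then $V=0$. If $u_{j_l}=0$, then $t=Y+RUV$ satisfies $t<\delta$, and*

$$
UV=\chi(\delta-t)=\frac{\chi(\delta-Y)}{1+\chi R},\qquad\text{where }\chi=1+O(\delta^2). \tag{12}
$$

*Proof.* If $u_{j_l}\geqslant1/2$ and $V>0$, then $g^V>0$ by (7), which is impossible.

Let $u_{j_l}=0$. By (a), $t\leqslant(1+R)\delta\leqslant1/2$, so $U=1-tV>0$. If $V=0$, then $g^V=Y-\delta<0$, which is impossible. Hence $V=\delta-tU>0$. Solving the two equations gives

$$
U=\frac{1-t\delta}{1-t^2},\qquad V=\frac{\delta-t}{1-t^2}.
$$

Thus $t<\delta$, and the first equality in (12) holds with $\chi=(1-t\delta)/(1-t^2)^2$. The second follows from $t-Y=R\chi(\delta-t)$. □

Call group $l$ *active* once $u_{j_l}=0$. Until then its violation and its multiplier are zero. By (12), from one iterate to the next the violation $D_lU_lV_l$ of an active group is multiplied by

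$$
\frac{1+O(\delta_l^2)}{1+R_l}\quad\text{after a multiplier update},\qquad
\big(1+O(\delta_l^2)\big)\frac{1+R_l}{1+\beta R_l}\quad\text{after a penalty increase}. \tag{13}
$$

Here $R_l$ is the value before the change. The first factor also describes the passage of group 1 from $z^0$ to $z^1$.

THEOREM 3.2. *Let $\beta\gamma>1$ and $r_1=1$. There is a constant $C=C(\beta,\gamma)$ such that, for every sufficiently large $p$, some quadratic $f\in\mathcal F_{\kappa_0}$ has the following property. Every gradient run of HYT with small steps is a descent run, has bounded multipliers and penalty parameters, and converges to a strict local minimizer $\bar z$ of (1) with*

$$
f(\bar z)\geqslant\frac{p}{(\log p)^C}\,f^* .
$$

*Proof.* We first choose constants that depend only on $\beta$ and $\gamma$. Fix $\gamma'\in(1/\beta,\gamma)$, and take $R_*\geqslant1$ with

$$
\frac1{1+R_*}<\gamma',\qquad\frac{1+R_*}{1+\beta R_*}<\gamma'.
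$$

Put $Q=2(1+2\beta R_*)$ and $T=10/\varepsilon$. Define $\theta\in(0,1)$ by $(\lambda Q^T)^\theta=\lambda^{1/2}$. Finally, let $\Theta$ be sufficiently large in terms of these constants.

*The instance.* Let $M\geqslant2$ and $E_j=\lambda^j$. Starting from $j_1=0$, put

$$
m_l=\lceil\theta(M-j_l)\rceil,\qquad j_{l+1}=j_l+m_l,
$$

and stop when $j_{K+1}=M$. Since $M-j_{l+1}\leqslant(1-\theta)(M-j_l)$, we have $K\leqslant1+\theta^{-1}\log M$. The levels $j$ with $j_l<j\leqslant j_{l+1}$ form *block* $l$. Set

$$
\delta_l=\Theta^{-K-l}\lambda^{-(M-j_l)/2},\qquad D_l=\varepsilon^2\Theta^{2K+2l-1}\lambda^M,
$$

$$
n_j=\big\lceil\beta^{l-1}E_j/\varepsilon^2\big\rceil\quad(j\text{ in block }l),\qquad N_l=\big\lceil\beta^{l-2}D_l/(2R_*)\big\rceil .
$$

Then $D_l\delta_l^2=\varepsilon^2E_{j_l}/\Theta$, so (4) holds. When $r=\beta^{l-1}$, we have

$$
\varepsilon^2/2\leqslant\rho_j\leqslant\varepsilon^2\ \text{ in block }l,\qquad\rho_j\leqslant\varepsilon^2\ \text{ in later blocks},\qquad\beta R_*\leqslant R_l\leqslant2\beta R_*. \tag{14}
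$$

As long as $r\leqslant\beta^{K-1}$, every group satisfies

$$
(1+R_l)\delta_l\leqslant3\beta^KR_*\Theta^{-K-1}\leqslant1/2 ,
$$

as Lemma 3.2 requires. By (a), the violation of group $l$ never exceeds

$$
A_l=D_l\delta_l=\varepsilon^2\Theta^{K+l-1}\lambda^{(M+j_l)/2}.
$$

We have $A_l\geqslant\varepsilon^2\Theta\lambda^{(M-j_l)/2}E_{j_l}$, and the choice of $m_l$ gives $(\lambda Q^T)^{m_l}\leqslant\lambda Q^T\lambda^{(M-j_l)/2}$. For large $\Theta$ it follows that

$$
5E_{j_{l+1}}\leqslant(\gamma-\gamma')A_lQ^{-Tm_l}. \tag{15}
$$

*The run.* Let $k_1=0$. For $2\leqslant l\leqslant K+1$, let $k_l$ be the first index at which $u_{j_l}=0$, or $\infty$ if there is none. We claim that the test $c_k\leqslant\gamma c_{k-1}$ fails exactly at $k=k_2,\dots,k_K$.

Suppose that this is true for all indices below $k$, where $k_l<k\leqslant k_{l+1}$ and $l\leqslant K$. The iterates $z^{k_l+1},\dots,z^k$ are then computed with $r=\beta^{l-1}$, in stages that belong to block $l$. By (14), Lemma 3.1 applies to them.

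Within a stage $q$, each of these iterates except the last is followed by an update that raises $y_q$ by at least $0.45\varepsilon^2$. Since $y_q\leqslant4.2\varepsilon$, each stage contains at most $T$ of them. Hence

$$
k-k_l\leqslant Tm_l. \tag{16}
$$

Write $c_k=c_k'+c_k''$, where $c_k'$ is the violation of the chain and $c_k''$ that of the decoys. In stage $q$ only levels $q$ and $q+1$ can be violated, and $u_jv_j\leqslant2$. Therefore

$$
c'_{k-1},\ c_k'\leqslant5E_{j_{l+1}}. \tag{17}
$$

At index $k_l$ the violation of group $l$ is at least $A_l/Q$. For $l=1$ it equals $A_1$. For $l\geqslant2$ this follows from (12), with $Y_l=0$ and $R_*\leqslant R_l\leqslant2R_*$. By (13) and (14), each later iteration up to $k$ divides it by at most $Q$. Thus (15)–(17) give

$$
c''_{k-1}\geqslant A_lQ^{-Tm_l},\qquad c_k'\leqslant(\gamma-\gamma')c''_{k-1}.
$$

Consider two cases.

(i) No group becomes active at index $k$. Every active group has scaled penalty parameter at least $R_*$ and $\delta\leqslant1/\Theta$. Both factors in (13) are then at most $\gamma'$. Hence $c_k''\leqslant\gamma'c''_{k-1}$, and so $c_k\leqslant\gamma c_{k-1}$.

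(ii) We have $k=k_{l+1}$ with $l<K$, so group $l+1$ becomes active. Consecutive numbers $A_l$ grow by a factor of at least $\Theta$. By (15) and (17),

$$
c_{k-1}\leqslant A_l+(A_1+\dots+A_l)\leqslant3A_l .
$$

On the other hand, $c_k\geqslant A_{l+1}/Q>3A_l$ by (12). The test fails.

This proves the claim up to $k_{K+1}$, and (16) shows that $k_{K+1}\leqslant TM$. From that index on, $c_k'=0$ and $c''_{k+1}\leqslant\gamma'c_k''$. So the test always holds and $r=\beta^{K-1}$.

*The limit.* For $k\geqslant k_{K+1}$, the KKT conditions give $u_j=0$, $v_j=B_j$ and $x_j=(1-\varepsilon)/(1+\varepsilon^2)$. Since $c_k''\to0$, Lemma 3.2 and its proof give $(U_l,V_l,Y_l)\to(1,0,\delta_l)$.

The iterates and the multipliers therefore converge. The limit $\bar z$ is feasible, is a KKT point of the limiting subproblem, and has exactly one positive member in each pair. As in Theorem 3.1, it is a strict local minimizer, and it satisfies the bound (11). The run is a descent run because, by (5),

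$$
L_1(z^\circ)=\tfrac12E_1\rho_1+\tfrac12D_1\delta_1^2R_1\leqslant\varepsilon^2E_1\leqslant f^* .
$$

*The size.* Since $K\leqslant1+\theta^{-1}\log M$, the number of pairs $\sum_jn_j+\sum_lN_l$ is at most $M^{C_1}\lambda^M$ for some $C_1=C_1(\beta,\gamma)$. Given a large $p$, take the largest $M$ with $M^{C_1}\lambda^M\leqslant p$. Fill up to $p$ pairs with independent terms $\frac12(a_i-1)^2+\frac12b_i^2$. These pairs stay at $(1,0)$ throughout the run.

Now $M\leqslant\log_\lambda p$ and $\lambda^{M+1}>p/(M+1)^{C_1}$. The estimate follows from (11). □

*Remark 3.1.* A fixed stopping tolerance on the products $a_ib_i$ does not help. Replace $f(z)$ by $\omega^2f(z/\sqrt\omega)$ and divide the steps by $\omega$. This multiplies all products and multipliers by $\omega$. It changes neither the penalty parameters, the condition number nor the ratios $f(z^k)/f^*$. For large $\omega$, the run cannot stop before (11) holds.

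*Remark 3.2.* The condition $\beta\gamma>1$ is needed only for the second factor in (13). If the multipliers are also updated when the test fails, that factor becomes $(1+O(\delta_l^2))/(1+\beta R_l)$. For this variant the same proof, with any $\gamma'\in(0,\gamma)$, gives Theorem 3.2 for all $\beta>1$ and $0<\gamma<1$.

## 4. Upper Bounds and Comparison of the Methods

The next theorem shows that the examples are close to the worst possible. It also shows that the two methods without multiplier updates cannot behave as badly.

THEOREM 4.1. *Let $f\in\mathcal F_\kappa$. In every descent run and for every $k$, the ratio $f(z^k)/f^*$ is at most*

(i) $1+\beta^2\kappa$ *for HR;*

(ii) $C\kappa\sqrt p$ *for PEN;*

(iii) $C\kappa^2p\log^2(2p)$ *for HYT;*

(iv) $4\cdot3^{729\kappa p}$ *for MULT.*

*Here $C$ depends only on $\beta$ and $\gamma$.*

*Proof.* Replace $f(z)$ by $f(\sqrt{f^*/\mu}\,z)/f^*$ and rescale $y$ and $r$ accordingly. We may then assume that $\mu=f^*=1$. By (3), it suffices to bound $\Phi_k$. The value of $C$ may change from line to line.

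We begin with (i). Let $h$ be the last index with $r_h\leqslant1$, or $h=1$ if there is none. Then $r_h>1/\beta$. Also $\Phi_k\leqslant1$ for $k\leqslant h$, by Definition 2.1 and Proposition 2.1(ii).

Proposition 2.1(i) gives $r_k^2c_k\leqslant\kappa f(z^k)$, that is, $r_kc_k\leqslant\kappa\Phi_k/(r_k+\kappa)$. Hence

$$
\Phi_{k+1}\leqslant\Phi_k+(\beta-1)r_kc_k\leqslant\Phi_k\frac{r_k+\beta\kappa}{r_k+\kappa}=\Phi_k\frac{1+\beta\kappa/r_k}{1+\beta\kappa/r_{k+1}} .
$$

The product of these factors from $h$ onward telescopes, and (i) follows.

Next we prove (ii) and (iii). For both methods, descent gives

$$
\Phi_{k+1}\leqslant\Phi_k+\beta r_k\|\pi^k\|^2\leqslant(1+2\beta)\Phi_k. \tag{18}
$$

Within a finite range of indices, call a maximal set of indices with the same penalty parameter a *stretch*. If a stretch begins at $k_0$, then all its indices except possibly the last satisfy

$$
c_k\leqslant\gamma^{k-k_0}c_{k_0}. \tag{19}
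$$

Fix $h\leqslant n$ and put $W=\max_{k\leqslant n}\Phi_k$. Consider a stretch in $[h,n]$ with parameter $r$. Since $t^k\geqslant r\pi^k$, Proposition 2.1(i) gives

$$
\|\pi^k\|_3\leqslant\zeta:=(\kappa W/r^2)^{1/3}.
$$

By Hölder's inequality, $c_k\leqslant p^{2/3}\zeta$ and $\|\pi^k\|^2\leqslant c_k^{1/2}\zeta^{3/2}$. By (19), the sum of $r\|\pi^k\|^2$ over the stretch is therefore at most

$$
Crp^{1/3}\zeta^2=C(\kappa W)^{2/3}(p/r)^{1/3}.
$$

The parameters of successive stretches grow geometrically. Summing (18) gives

$$
W\leqslant\max_{k\leqslant h}\Phi_k+C(\kappa W)^{2/3}(p/r_h)^{1/3}.
$$

One of the two terms on the right is at least $W/2$. Since $n$ is arbitrary, we obtain, for every $h$,

$$
\sup_k\Phi_k\leqslant2\max_{k\leqslant h}\Phi_k+C\kappa^2p/r_h. \tag{20}
$$

Now let $h$ be the first index with $\Phi_h>1$. If there is none, we are done. By (18), $\Phi_k\leqslant1+2\beta$ for $k\leqslant h$. Since $r_k\|\pi^k\|^2\leqslant2\Phi_k$, these indices satisfy

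$$
r_k\pi_i^k\leqslant C\sqrt{r_k},\qquad r_kc_k\leqslant C\sqrt{pr_k}.
$$

By (19), the sum of $r\pi_i^k$ over a stretch in $[1,h]$ is at most

$$
C\sqrt r\Big(1+\sum_{m\geqslant0}\min\{1,\gamma^m\sqrt p\}\Big)\leqslant C\sqrt r\log(2p).
$$

Proposition 2.1(ii) gives an index $i$ with $t_i^h>1$. Hence

$$
1<t_i^h\leqslant\sum_{k\leqslant h}r_k\pi_i^k\leqslant C\sqrt{r_h}\log(2p).
$$

Substituting this lower bound for $r_h$ into (20) proves (iii).

For PEN we have $t^h=r_h\pi^h$, so $r_h\geqslant1/C$. Descent also gives $\Phi_{k+1}\leqslant\beta\Phi_k$, and thus $\Phi_k\leqslant Cr_k$ for $k\geqslant h$. Let $h'$ be the first index with $h'\geqslant h$ and $r_{h'}\geqslant\kappa\sqrt p$. Either $h'=h$ or $r_{h'}\leqslant\beta\kappa\sqrt p$. In both cases $\Phi_k\leqslant C\kappa\sqrt p$ for all $k\leqslant h'$. Applying (20) at $h'$ proves (ii).

Finally, we prove (iv). Let $z^*$ solve (1), and put $\alpha_i=a_i^*+b_i^*$. Consider an iterate $z=z^k$ with $\Phi=\Phi_k\geqslant4$. Every $w\geqslant0$ satisfies $f(w)\geqslant\frac12\|w-z^\circ\|^2$, so $\|z-z^*\|\leqslant3\sqrt\Phi$.

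Let $I=\{i:\alpha_i^2\leqslant81\Phi\}$, and obtain $\tilde z$ from $z^*$ by setting the pairs in $I$ to zero. At $z^*$, the derivative of $f$ with respect to a positive member of a pair vanishes. Hence

$$
f(\tilde z)\leqslant1+\frac\kappa2\sum_{i\in I}\alpha_i^2 .
$$

For $i\in I$ we have $\nabla\pi_i(z)^T\tilde z=0$. For $i\notin I$, say with $a_i^*=\alpha_i$, we have $a_i\geqslant2\alpha_i/3$, and so $\nabla\pi_i(z)^T\tilde z=b_i\alpha_i\leqslant\frac32\pi_i(z)$. In both cases $\nabla\pi_i(z)^Tz=2\pi_i(z)$. Convexity, the KKT conditions and (3) yield

$$
f(\tilde z)\geqslant f(z)+\sum_it_i^k\nabla\pi_i(z)^T(z-\tilde z)\geqslant f(z)+\tfrac12(t^k)^T\pi^k\geqslant\Phi/2 .
$$

Since $\Phi\geqslant4$, the last two displays imply

$$
\sum_{i:\ \alpha_i^2\leqslant81\Phi}\frac{\alpha_i^2}{\Phi}\geqslant\frac1{2\kappa}. \tag{21}
$$

For MULT, descent gives $\Phi_{k+1}\leqslant3\Phi_k$. Suppose that some $\Phi_k$ is at least $4\cdot3^m$, where $m\geqslant0$ is an integer. Then each interval $[4\cdot3^n,4\cdot3^{n+1})$, $0\leqslant n\leqslant m$, contains a value of the sequence $\Phi_k$. Add (21) over one value from each interval. A fixed pair contributes at most $243(1+\frac13+\frac19+\cdots)=729/2$. Hence $m+1\leqslant729\kappa p$, which proves (iv). □

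For fixed $\kappa\geqslant\kappa_0$ and $\beta\gamma>1$, Theorems 3.1, 3.2 and 4.1 give the following comparison of descent runs.

(i) The worst-case ratio of HYT is $p^{1+o(1)}$. On the instances of Theorem 3.2, switching off the multiplier updates lowers the value reached by a factor of at least $p^{1/2-o(1)}$. Using HR lowers it by a factor of at least $p^{1-o(1)}$.

(ii) The worst-case ratio of MULT is $2^{\Theta(p)}$. The test that increases the penalty parameter in HYT thus reduces an exponential worst case to a nearly linear one.

These are asymptotic worst-case statements. The constant $\kappa_0$ and the exponent $C$ in Theorem 3.2 are large, and we have not tried to reduce them. In Theorem 3.1 the penalty parameter is exponentially small relative to $\mu^2/f^*$, and the run takes exponentially many iterations. In Theorem 3.2, by contrast, the loss occurs within $O(\log p)$ iterations. The results show that the ranking of HR above HYT observed in [5] holds in the worst case on the class (1). They do not show that this mechanism caused the particular failures reported there.
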